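# Information-Theoretic Limits on Exact Subgraph Alignment over All Base Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the subgraph alignment problem, a uniformly random set of $m$ vertices of an $n$-vertex base graph must be recovered from the unlabeled subgraph it induces. Shiu, Cheng and Wang showed that the threshold is $mh(p)=2\log n$ for Erdős–Rényi base graphs that are not too sparse. We ask how much is gained by choosing the best base graph of edge density at most $p\le 1/2$. We answer this to first order whenever $m\to\infty$ and $m/n$ stays bounded away from one. We prove a strong converse that holds for every base graph. Besides the entropy condition it contains a degree condition, which takes over once $\log^2 m$ exceeds $(1-\log 2)\log n$. We match the converse by a randomized construction whose estimator uses a lookup table and a running time both polynomial in $m$. Erdős–Rényi graphs turn out to be first-order optimal when $m=o(n)$ and suboptimal when $m$ is linear in $n$. As a corollary, an $n$-vertex graph needs $(\frac12+o(1))n\log_2 n$ edges to have $(1-o(1))2^n$ non-isomorphic induced subgraphs, and this many suffice.

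## I. Introduction

Graph alignment asks for the hidden vertex correspondence between two related graphs. Shiu, Cheng and Wang [1]–[3] introduced a version in which one graph is an anonymized piece of the other. A set $\mathcal S$ of $m$ vertices is drawn uniformly from a base graph $G\sim\mathrm{ER}(n,p)$. The observer sees $G$ and a randomly relabeled copy of $G[\mathcal S]$, and must find $\mathcal S$.

The paper [2] conjectures that the threshold is $mh(p)=2\log n$ for all parameters. Its revision [3] proves, for $p\le 1/2$, that recovery succeeds if $mh(p)\ge(2+\varepsilon)\log n$ and $mp-C_\varepsilon\log m\to\infty$, where $C_\varepsilon=64(2+\varepsilon)^2/\varepsilon^2$. It also proves that the error probability does not vanish if $mh(p)\le(2-\varepsilon)\log n$.

The converse in [2] treats the problem as lossless compression, with source $\mathcal S$ and codeword $G[\mathcal S]$, and its authors note that the encoding map cannot be designed. In this reading the base graph is the code, and $\mathrm{ER}(n,p)$ is one particular random code. A converse for that code leaves open whether another graph with as many edges does better. We determine what the best graph can do.

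Our contributions, all for $m\to\infty$ and $m/n$ bounded away from one, are the following.

1. ***A converse for every base graph.*** We give an entropy condition and a degree condition. If either fails by a constant factor, the success probability tends to zero for every graph of density at most $p$.

2. ***Matching constructions with efficient estimators.*** If both hold with a constant factor to spare, we construct base graphs on which the set and the labeling are recovered in time polynomial in $m$. This includes $m=(2+\varepsilon)\log_2 n$, where the time is polylogarithmic in $n$.

3. ***The value of design.*** For $m=o(n)$, no base graph improves on $\mathrm{ER}(n,p)$ to first order. For $m\sim\alpha n$, design divides the required number of edges by at least $\alpha^{-1}\log\frac1{1-\alpha}>1$.

### A. Related Work

Apart from [1]–[3], the closest work is by Krivelevich and Zhukovskii [4]. They show that $\mathrm{ER}(n,p)$ acquires $(1-o(1))2^n$ non-isomorphic induced subgraphs at $p=2\log n/n$. Their lower bound, like one in [3], exchanges an isolated vertex of the pattern for an outside vertex. We also exchange a single vertex, but we must find it without any randomness in the graph.

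Induced copies of one dense random graph in an independent one are studied in [5], [6], and recovery of a prescribed planted subgraph in [7], [8]. The large graph is random in all of these works. Goldreich and Wigderson [9] design graphs whose labels can be recovered quickly from an unlabeled copy of the whole graph. Our estimator sees only a random sample.

We borrow several ideas. Lemma 10 uses the planting trick of Achlioptas and Coja-Oghlan [10], in the way Mossel, Niles-Weed, Sun and Zadik [11] use it for the spread lemma. Recognizing a few vertices by degree and the others by adjacency to them goes back to Babai, Erdős and Selkow [12]. Headers that specify the coefficients of random linear equations are familiar from network coding [13]. Letting one endpoint store each adjacency is the idea behind Moon's universal graphs [14]. Finally, our two conditions cross at $mp\sim 2\log m/(1-\log2)$. Gao, Pérez-Giménez and Sato [15] found this constant for spanning-tree packing in random graphs, where minimum degree likewise competes with half the average degree.

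### B. Overview of the Paper

Section II defines the model, Section III states the results, and Section IV proves the main theorems. Section V lists open questions. The appendices contain an expansion estimate and the comparison with Erdős–Rényi graphs.

### C. Notation

Logarithms are natural unless marked otherwise, and $h(p)=-p\log p-(1-p)\log(1-p)$. We write $e_G$ for the number of edges of $G$ and $N(v)$ for the neighborhood of $v$. "W.h.p." means with probability tending to one as $n\to\infty$.

For $0\le x\le y$ with $y>0$, put
$$I(y,x)=y-x-x\log\frac yx=y\,\phi(x/y),\qquad \phi(t)=1-t+t\log t .$$
The function $\phi$ decreases continuously from $1$ to $0$ on $[0,1]$, and $\phi(1/2)>1/7$. Thus $I$ is homogeneous of degree one, increasing in $y$ and decreasing in $x$. The Chernoff bound gives
$$\Pr(\mathrm{Bin}(N,p)\le x)\le e^{-I(Np,x)}\qquad(0\le x\le Np).\tag{1}$$

## II. Problem Formulation

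### A. Subgraph Pair Model with a Given Base Graph

Let $\mathfrak G(n,p)$ be the set of graphs on $[n]$ with at most $p\binom n2$ edges. Given $G\in\mathfrak G(n,p)$, draw a uniform $m$-subset $\mathcal S\subseteq[n]$ and let $H=G[\mathcal S]$. Relabel $H$ by a uniform bijection $\pi:\mathcal S\to[m]$ to obtain $H_\pi$. Throughout the paper we assume
$$m\to\infty,\qquad \alpha:=m/n\le\alpha_0,\qquad 0<p\le 1/2,\tag{2}$$
where $\alpha_0<1$ is a constant. Complementing $G$ does not change the problem, so larger densities need not be considered.

### B. Recovery Criterion

An estimator knows $G$ and observes $H_\pi$. The criteria are those of [2].

**Criterion 1** (exact set recovery). The estimator outputs $\mathcal S$ w.h.p.

**Criterion 2** (exact permutation recovery). The estimator outputs $(\mathcal S,\pi)$ w.h.p.

We write $P(G,m)$ for the largest probability with which an estimator outputs $\mathcal S$.

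## III. Main Results

Let $X_H$ be the number of $m$-sets that induce a copy of $H$ in $G$. Let $\mu_m(G)$ be the number of isomorphism classes of $m$-vertex induced subgraphs of $G$.

**Proposition 1.** $P(G,m)=\mathbb E[1/X_H]=\mu_m(G)/\binom nm$.

*Proof.* All sets inducing a copy of $H_\pi$ have the same likelihood, so the posterior is uniform on them. Each isomorphism class contributes $1/\binom nm$ to $\mathbb E[1/X_H]$. ∎

Define
$$\kappa=\frac{\log n}{\log m},\qquad \lambda=np\log\frac1{1-\alpha},$$
and let $\lambda^*>\kappa$ be the unique solution of
$$I(\lambda^*,\kappa)=\log m .$$
Note that $mp\le\lambda\le mp/(1-\alpha)$. The properties of $\phi$ give $\max\{\kappa,\log m\}\le\lambda^*\le\max\{2\kappa,7\log m\}$, and
$$\lambda^*\sim\log m\ \text{ if }\kappa=o(\log m),\qquad \lambda^*\sim\kappa\ \text{ if }\log m=o(\kappa).\tag{3}$$

Informally, a vertex needs about $\kappa$ sampled neighbors to be singled out among $n=m^\kappa$ candidates. The value $\lambda^*$ is the mean at which the smallest of $m$ Poisson variables reaches $\kappa$.

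**Theorem 2 (Achievability).** *Assume (2) and fix $\varepsilon\in(0,1)$. If*
$$\frac m2h(p)\ge(1+\varepsilon)\log n\qquad\text{and}\qquad\lambda\ge(1+\varepsilon)\lambda^*,\tag{4}$$
*then there are graphs $G_n\in\mathfrak G(n,p)$ on which exact permutation recovery is achievable. The estimator reads only $H_\pi$ and a table of $O(m^C)$ bits that depends on $G_n$, and it runs in time $O(m^C)$. The exponent $C$ depends only on $\varepsilon$.*

**Theorem 3 (Converse).** *Assume (2) and fix $\varepsilon\in(0,1)$. If*
$$\frac m2h(p)\le(1-\varepsilon)\log n\qquad\text{or}\qquad\lambda\le(1-\varepsilon)\lambda^*,\tag{5}$$
*then $\max_{G\in\mathfrak G(n,p)}P(G,m)\to0$.*

**Remark 1.** Take $\log n\sim\log^2m$ and $mp=3\log m$. Then $mh(p)\sim3\log n$ and $mp-\log m\to\infty$. However, $I(3,1)=2-\log3<1$, so the second condition in (5) holds for small $\varepsilon$. Recovery therefore fails on every graph of density at most $(1+o(1))p$, and in particular on $\mathrm{ER}(n,p)$. So the achievability statements of [2], and the achievability half of its conjecture, need a further hypothesis, such as the one added in [3].

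**Theorem 4 (Achievability–converse pair).** *Let $m/n\le\alpha_0$ and $m\ge(2+\varepsilon_0)\log_2n$ for a fixed $\varepsilon_0>0$. Let $p_1<1/2$ solve $mh(p_1)=2\log n$, and put*
$$p_2=\frac{\lambda^*}{n\log\frac1{1-\alpha}},\qquad p^*=\max\{p_1,p_2\}.$$
*For every fixed $\varepsilon\in(0,1)$, some graphs of density at most $(1+\varepsilon)p^*$ allow exact permutation recovery, while $P(G,m)\to0$ for all graphs of density at most $(1-\varepsilon)p^*$. The value of $p^*$ is as follows.*

| Regime | Optimal density |
|---|---|
| $m=\Theta(n)$ | $np^*\sim\log n/\log\frac1{1-\alpha}$ |
| $m=o(n)$ and $\log n=o(\log^2m)$ | $mp^*\sim\log m$ |
| $\log n\sim c\log^2m$ with $0<c<\frac1{1-\log2}$ | $mp^*\sim y\log m$, where $y>2c$ solves $I(y,c)=1$ |
| $\log n\ge\frac{\log^2m}{1-\log 2}$ | $p^*\sim p_1$ |

**Proposition 5 (Comparison).** *Assume (2) and let $G\sim\mathrm{ER}(n,p)$. If $m=o(n)$ and (4) holds, then exact permutation recovery is achievable. If $m=\Theta(n)$ and $mp\le(1-\varepsilon)\log n$ for a fixed $\varepsilon>0$, then $\mathbb E\,P(G,m)\to0$.*

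**Corollary 6.** *Let $\mu(G)=\sum_m\mu_m(G)$ and fix $\varepsilon>0$. Every $n$-vertex graph with at most $(\frac12-\varepsilon)n\log_2n$ edges has $\mu(G)=o(2^n)$. Some $n$-vertex graphs with at most $(\frac12+\varepsilon)n\log_2n$ edges have $\mu(G)=(1-o(1))2^n$.*

The optimum in Corollary 6 is about $0.721\,n\log n$ edges. Erdős–Rényi graphs need $(1+o(1))n\log n$ edges [4].

## IV. Proof of Main Theorems

### A. Proof of Achievability Theorem

The base graph is the union of a sparse *header graph* and a *data graph* $G_0$. The header reveals a short random color for most sampled vertices. Once these colors are known, the data edges reveal the names of all sampled vertices.

#### 1) Reductions

Replace $p$ by $(1-\varepsilon/4)p$. By concavity of $h$, (4) still holds with $\varepsilon/2$. It now suffices to construct a random graph and table with expected density at most $(1+o(1))p$ and average error probability $o(1)$. Indeed, by Markov's inequality the original density constraint then holds with probability bounded away from zero, and the conditional error probability is $o(1)$ w.h.p. Some realization has both properties.

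Below we decrease $p$ further and rename the resulting smaller constant $\varepsilon$. Let $\eta>0$ be sufficiently small in terms of $\varepsilon$. We may assume that the sequence stays in one of three cases.

- **Case (i): $\alpha\le\eta$ and $p\le\eta$.** By the prime number theorem we can replace $p$ by a slightly smaller $1/q$ with $q$ prime. Also $h(p)\sim p\log(1/p)$ as $p\to0$, and $mp\ge(1-\eta)\lambda$. So, with $d=mp$, we may assume
$$\frac d2\log q\ge(1+\varepsilon)\log n,\qquad d\ge(1+\varepsilon)\lambda^*.\tag{6}$$
- **Case (ii): $\alpha\le\eta$ and $p>\eta$.** No further change is made.
- **Case (iii): $\alpha>\eta$.** Here $\lambda^*\sim\log n$. We may assume $p=D/(n-1)$, where $D=\Theta(\log n)$ is even and
$$(1-\alpha)^D\le n^{-1-\varepsilon}.\tag{7}$$

In every case $mp=\Omega(\log m)$ and $p\le1/2$. Concavity of $x\log(1/x)$ then gives
$$mp\log(1/p)=\Omega(\log^2m).\tag{8}$$

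#### 2) The header

Let $r=\lceil m^{1/5}\rceil$ and $s=(\log m)^{3/2}/\log(1/p)$. Only the orders of magnitude of $r$ and $s$ will matter. By (8) and $1/m\le p\le 1/2$,
$$s\to\infty,\qquad s=m^{o(1)},\qquad s=o(mp),\qquad p^{s/2}=m^{-\omega(1)}.\tag{9}$$

For $j=1,\dots,15$, let $A_j=\{i\in\mathbb Z:(j-1)r<|i|\le jr\}$. Call the $30r$ elements of these sets *digits*, and give digit $i$ the weight
$$w_i=\frac1{2r}\Big(1+\frac i{30r}\Big).$$
The weights sum to one on each $A_j$ and lie in $[1/(4r),1/r]$. Any two differ by at least $1/(60r^2)$.

Each vertex $v$ receives two labels, with all choices independent.

- Its *color* $c_v\in A_1\times\dots\times A_{15}$ has independent digits drawn according to the weights. There are $O(m^3)$ colors, each of probability $O(m^{-3})$.
- Its *type* is "$i$-pilot" with probability $s/m$ for each digit $i$, and "ordinary" otherwise.

The header graph joins every $i$-pilot to every ordinary vertex whose color contains $i$. Its expected density is at most $30s/m=o(p)$.

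Call a digit $i$ *readable* if $\mathcal S$ contains at least $s/2$ $i$-pilots. Let $\zeta$ be the total weight of the unreadable digits. Let $Y$ be the set of ordinary vertices of $\mathcal S$ whose digits are all readable. For $v\in\mathcal S$, let $Y_v$ consist of the vertices of $Y\setminus\{v\}$ that have no header edge to $v$. Between $v$ and $Y_v$, the graph $H$ coincides with $G_0$.

In Cases (i) and (ii), the data graph will have expected density at most $p$ and the following property.

> **(P)** Given $\mathcal S$ and the labels, if the colors on $\mathcal S$ are distinct, then $G_0[\mathcal S]\sim\mathrm{ER}(m,p)$.

In Case (iii) it will be a fixed $D$-regular graph. In the analysis we refer to the vertices of $H_\pi$ by their true names, which the estimator does not know.

**Lemma 7.** *For such data graphs, the following hold w.h.p.*

*(a) The colors on $\mathcal S$ are distinct, $\zeta\le e^{-s/16}$, and $\min_{v\in\mathcal S}|Y_v|=m-o(m)$.*

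*(b) A polynomial-time procedure finds, from $H_\pi$, the sets $Y$ and $Y_v$ and the colors on $Y$.*

*Proof.* (a) Two colors on $\mathcal S$ coincide with probability $O(m^{-1})$. Each digit is unreadable with probability at most $e^{-s/8}$, so $\zeta\le e^{-s/16}$ w.h.p. The expected number of sampled pilots is $30rs$, so w.h.p. there are at most $m^{1/4}$. Given the types, an ordinary sampled vertex lies outside $Y$ with probability at most $\zeta$. Hence $|Y|=m-o(m)$ w.h.p.

Let $f_v$ be the header degree of $v$ within $\mathcal S$. Put $w(v)=w_i$ for an $i$-pilot and $w(v)=0$ for an ordinary vertex. By Hoeffding's inequality and the bound on the number of pilots, w.h.p.
$$f_v=mw(v)+O(m^{0.55})\quad\text{for all }v\in\mathcal S.$$
This is $o(m)$, which completes (a).

(b) W.h.p. every $v\in\mathcal S$ satisfies
$$\deg_H(v)=pm+(1-p)\,m\,w(v)+O(m^{0.55}).$$
Under (P), this follows from Hoeffding's inequality, since $\deg_H(v)-f_v\sim\mathrm{Bin}(m-1-f_v,p)$. In Case (iii), it holds because $D$ and $pm$ are $O(\log m)$. The main terms for different types differ by $\Omega(m^{3/5})$. Degrees therefore reveal all types, and hence which digits are readable.

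An ordinary vertex with a readable digit $i$ is adjacent to all sampled $i$-pilots. W.h.p. no other ordinary sampled vertex is. Under (P), this fails with probability at most $30rm\,p^{s/2}=o(1)$. In Case (iii), failure requires a vertex with two pilots among its $G_0$-neighbors, which has probability at most
$$nD^2(30rs/m)^2=o(1).\tag{10}$$
So the readable digits of every ordinary sampled vertex are known. They determine $Y$, its colors, and the sets $Y_v$. ∎

The event in (a) depends only on $\mathcal S$ and the labels. In Cases (i) and (ii) we condition on values for which it holds. In all cases we analyze an estimator that is handed the true objects in (b). This changes the error probability by $o(1)$.

#### 3) Case (i): one linear equation per edge

Let $k=\lceil\log n/\log q\rceil$, and let $x_v\in\mathbb F_q^k$ be the base-$q$ expansion of $v-1$. The table contains a uniform vector $a_{c,c'}\in\mathbb F_q^k$ for each ordered pair of distinct colors, and a uniform scalar $b_{\{c,c'\}}\in\mathbb F_q$ for each unordered pair. All entries are independent. Join $u$ and $v$ in $G_0$ if $c_u\ne c_v$ and
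$$\langle a_{c_u,c_v},x_u\rangle+\langle a_{c_v,c_u},x_v\rangle=b_{\{c_u,c_v\}}.\tag{11}$$
Because the scalars are uniform, (P) holds even conditionally on all the vectors $a$. In particular, $G_0[\mathcal S]$ is independent of these vectors.

**Lemma 8.** *Assume (6), where $q=1/p$ need not be prime, and let $k=\lceil\log n/\log q\rceil$. There is a constant $\delta>0$ such that the following hold for $k'=k+\delta d$ and any $m'\le m$ with $m'\sim m$.*

*(a) $\Pr(\mathrm{Bin}(m',p)<k')\le m^{-1-\delta}$ for large $n$.*

*(b) W.h.p. every vertex set $W$ of $\mathrm{ER}(m',p)$ meets at least $k'|W|$ edges.*

*Proof.* See Appendix A. ∎

By (8), $q^{k-k'}=m^{-\omega(1)}$.

The estimator first solves the equations (11), one for each edge of $H[Y]$, in the unknowns $(x_u)_{u\in Y}$. The true names form a solution. Suppose a second solution differs from it by $(z_u)_{u\in Y}$, with support $W\ne\emptyset$. For fixed $z$, and conditionally on $H[Y]$, each edge meeting $W$ satisfies its homogeneous equation with probability $1/q$, independently of the others. By Lemma 8(b), a second solution exists with probability at most
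$$o(1)+\sum_{\ell\ge1}\big(m\,q^{k-k'}\big)^\ell=o(1).$$

Next let $v\in\mathcal S\setminus Y$. For each color $c$ not used on $Y$, the estimator solves the following system in $x\in\mathbb F_q^k$:
$$\langle a_{c_u,c},x_u\rangle+\langle a_{c,c_u},x\rangle=b_{\{c_u,c\}}\qquad(u\in N(v)\cap Y_v).$$
The pair $(c,x)=(c_v,x_v)$ is a solution. By Lemma 8(a), w.h.p. every $v$ has at least $k'$ equations.

Condition on $N(v)\cap Y_v$ and fix any other pair $(c,x)$. If $c=c_v$, the equations read $\langle a_{c_v,c_u},x-x_v\rangle=0$. If $c\ne c_v$, they involve scalars that play no role in the edges between $v$ and $Y_v$. Either way, they hold independently with probability $1/q$ each. A false solution therefore occurs for some $v$ with probability at most $o(1)+O(m^4)q^{k-k'}=o(1)$.

All names are thus recovered w.h.p. Since $k,q\le m$, the table and the Gaussian eliminations have size and cost polynomial in $m$.

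#### 4) Case (ii): short random blocks

At constant density the non-edges carry a constant share of the information, so the estimator must use them too. For a large constant $K$, let
$$g=\Big\lfloor\frac m{K\log m}\Big\rfloor,\qquad Q=\lceil n^{1/g}\rceil,\qquad\Lambda=\frac{mh(p)}{2g}.$$
Then $\frac K2h(\eta)\log m\le\Lambda\le K\log m$, and (4) gives $Q\le2e^{(1-\varepsilon/2)\Lambda}$. Encode the name of $v$ as $g$ blocks $x_v^1,\dots,x_v^g\in[Q]$.

For each unordered pair of distinct colors, the table holds three independent items:

- an *owner*, chosen uniformly from the two colors;
- a uniform block index in $[g]$;
- a function $\xi:[Q]\to\{0,1\}$ with independent $\mathrm{Bern}(p)$ values.

If $\{c_u,c_v\}$ has owner $c_v$ and index $j$, join $u$ and $v$ in $G_0$ exactly when $\xi_{\{c_u,c_v\}}(x_v^j)=1$. Vertices of equal color are not joined. Property (P) holds even conditionally on all owners and indices.

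Fix $v\in\mathcal S$, a color $c$ not used on $Y_v$, and $j\in[g]$. Let $Y_v(c,j)$ be the set of $u\in Y_v$ for which $\{c,c_u\}$ has owner $c$ and index $j$. The estimator *accepts* $(c,j,x)$ for $v$ if
$$\xi_{\{c,c_u\}}(x)=\mathbf 1\{u\in N(v)\}\quad\text{for all }u\in Y_v(c,j).$$
The true triples $(c_v,j,x_v^j)$ are accepted. Any other triple consults values of $\xi$ that are not used by the pairs between $v$ and $Y_v$. Given the owners, the indices and $N(v)\cap Y_v$, it is therefore accepted with probability $e^{-R}$, where
$$R=|Y_v(c,j)\cap N(v)|\log\frac1p+|Y_v(c,j)\setminus N(v)|\log\frac1{1-p}.$$

The variable $R$ is a sum of $|Y_v|$ independent terms in $[0,\log(1/\eta)]$, each with mean $h(p)/(2g)$. By the Chernoff bound, $\Pr(R<(1-\varepsilon/4)\Lambda)\le e^{-c_0\Lambda}$, where $c_0>0$ depends only on $\varepsilon$ and $\eta$. There are $O(m^5)$ choices of $(v,c,j)$. So a false triple is accepted with probability at most
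$$O(m^5)\big(e^{-c_0\Lambda}+2e^{-\varepsilon\Lambda/4}\big),$$
which is $o(1)$ for large $K$. The accepted triples then spell out every name. Since $Q\le2m^K$, the table size and running time are polynomial in $m$.

#### 5) Case (iii): a regular data graph

Greedily choose a set $\Sigma$ of $D/2$ integers in $[1,n/4)$ whose nonzero differences are all distinct. Let $G_0$ be the Cayley graph of $\mathbb Z_n$ with generators $\Sigma\cup-\Sigma$. A nonzero residue has at most four representations as a difference of generators: at most one with both positive, one with both negative, and two with opposite signs. Hence any two vertices have at most four common neighbors in $G_0$.

The table lists $G_0$ and the colors, and has polynomial size because $n=O(m)$. All $n$ colors are distinct w.h.p., so the colors identify the vertices of $Y$. It remains to show that every $v\in\mathcal S$ has five $G_0$-neighbors in $Y_v$, since these determine $v$.

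Let $\ell=\lfloor\delta D\rfloor$ for a small constant $\delta>0$. By (7), a given vertex has at most $\ell$ sampled $G_0$-neighbors with probability at most
$$\binom D\ell(1-\alpha)^{D-\ell}\le e^{Dh(\delta)}n^{-(1+\varepsilon)(1-\delta)}=o(1/n).$$
Together with (10), this shows that w.h.p. every vertex has at least $\ell$ ordinary sampled $G_0$-neighbors.

Condition on $\mathcal S$ and the types, assuming this event and $\zeta\le e^{-s/16}$. For each $v\in\mathcal S$, fix $\ell$ such neighbors. Their colors are still independent, and each lies outside $Y_v$ with probability at most $\zeta+1/r=o(1)$. Fewer than five lie in $Y_v$ with probability at most $2^\ell(\zeta+1/r)^{\ell-4}=n^{-\omega(1)}$. A union bound completes the proof of Theorem 2. ∎

### B. Proof of Converse Theorem

Fix any sequence of graphs $G\in\mathfrak G(n,p)$. For the degree condition, we look for a sampled vertex that can be exchanged with many unsampled ones. The difficulty is that neighborhoods in $G$ may overlap arbitrarily. The events that different vertices have few sampled neighbors can then be strongly dependent.

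We expose $\mathcal S$ in two rounds. Let
$$\theta=1/\log^2m,\qquad\beta=(1-\theta)\alpha,$$
and let $T$ contain each vertex independently with probability $\beta$. Call $N(v)\cap T$ the *trace* of $v$. Given a set $U$, call $v\in U\setminus T$ *$L$-crowded* if at least $L$ other vertices of $U\setminus T$ have the same trace.

**Lemma 9.** *Suppose $mp=O(\log m)$, and let $U$ be a set of vertices with maximum degree $O(np)$. Suppose there is a constant $\gamma>0$ such that, for every fixed $L$, w.h.p. at least $nm^{-1+\gamma}$ vertices are $L$-crowded. Then $P(G,m)\to0$.*

*Proof.* W.h.p. $\theta m/2\le m-|T|\le2\theta m$. On this event, add to $T$ a uniform set $T'$ of $m-|T|$ other vertices. The union is a uniform $m$-set, so we may take $\mathcal S=T\cup T'$.

Condition on a set $T$ for which this size bound and the crowding hypothesis hold. For each $L$-crowded $v$, fix $L$ *partners* in $U\setminus(T\cup\{v\})$ with the same trace. The number $Z$ of $L$-crowded vertices in $T'$ is hypergeometric with mean at least $\theta m^\gamma/2\to\infty$. Hence $Z\ge\mathbb EZ/2$ w.h.p.

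Call such a vertex $v\in T'$ *spoiled* if $T'\setminus\{v\}$ contains a partner of $v$, a neighbor of $v$, or a neighbor of a partner. These are $O(np+1)$ vertices. Given $v\in T'$, any other vertex lies in $T'$ with probability $O(\theta m/n)$. So $v$ is spoiled with conditional probability $O(\theta(mp+1))=o(1)$. By Markov's inequality, w.h.p. some $L$-crowded $v\in T'$ is not spoiled.

The partners of this $v$ lie outside $\mathcal S$ and have the same neighbors as $v$ in $\mathcal S\setminus\{v\}$. Exchanging $v$ for any of them gives a copy of $H$. By Proposition 1, $P(G,m)\le1/L+o(1)$ for every $L$. ∎

The next lemma produces many vertices with few distinct traces. It makes no assumption on how the sets overlap.

**Lemma 10.** *Let $(F_v)_{v\in U}$ be a nonempty family of vertex sets, each of size at most an integer $D$. Let $k\ge0$ be an integer, $\rho=\Pr(\mathrm{Bin}(D,\beta)\le k)$, and $\delta\in(0,1)$. With probability at least $1-2\delta$, there is $U'\subseteq U$ with $|U'|\ge\delta\rho|U|$ such that the sets $F_v\cap T$, $v\in U'$, take at most*
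$$\delta^{-1}(1+\beta)^D(|T|+1)^k$$
*distinct values.*

*Proof.* Let $\mathcal A_v$ be the family of vertex sets that meet $F_v$ in at most $k$ points, so that $\Pr(T\in\mathcal A_v)\ge\rho$. Write $M(T)=|\{v\in U:T\in\mathcal A_v\}|$.

Choose $u\in U$ uniformly and independently of $T$. Form $T^*$ from $T$ by resampling the coordinates in $F_u$, conditioned on at most $k$ of them being selected. Given $u$, the set $T^*$ has the law of $T$ conditioned on $T\in\mathcal A_u$. Therefore, for $t=\delta\rho|U|$,
$$\Pr(M(T^*)<t)=\frac1{|U|}\sum_{v\in U}\frac{\Pr(T\in\mathcal A_v,\ M(T)<t)}{\Pr(T\in\mathcal A_v)}\le\frac{\mathbb E\big[M(T)\mathbf 1\{M(T)<t\}\big]}{\rho|U|}\le\delta .$$
Take $U'=\{v\in U:T^*\in\mathcal A_v\}$, which has size $M(T^*)$.

The sets $T$ and $T^*$ agree outside $F_u$. So for $v\in U'$, the set $F_v\cap T$ consists of a subset of $F_u\cap T$ and at most $k$ further points of $T$. This leaves at most $2^{|F_u\cap T|}(|T|+1)^k$ possibilities. Finally, $\mathbb E\,2^{|F_u\cap T|}\le(1+\beta)^D$, and Markov's inequality finishes the proof. ∎

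**Lemma 11.** *If $\lambda\le(1-\varepsilon)\log m$, then $P(G,m)\to0$.*

*Proof.* Increasing $p$ enlarges $\mathfrak G(n,p)$, so assume $\lambda=(1-\varepsilon)\log m$. Then $mp=\Theta(\log m)$.

Let $B$ be the set of vertices of degree greater than $np\log m$, so that $|B|\le n/\log m$. For $v\notin B$, put $a_v=|N(v)\setminus B|$ and $b_v=|N(v)\cap B|$. Counting edges gives
$$\sum_{v\notin B}(a_v+2b_v)\le2e_G\le n^2p .$$
Hence $\Omega(n)$ vertices outside $B$ satisfy $a_v+2b_v\le(1+\varepsilon/2)np$. Among them, choose a set $U$ of size $\Omega(n)$ on which $b_v$ varies by at most $\varepsilon np/4$. With $a=\max_Ua_v$ and $b=\max_Ub_v$, we have
$$a+2b\le(1+\varepsilon)np.\tag{12}$$

First expose $T\cap B$. Apply Lemma 10 with $F_v=N(v)\cap B$, $D=b$, $k=0$ and $\delta=1/\log m$. Let $U_1$ be a largest subset of $U$ on which $N(v)\cap B\cap T$ is constant. By the pigeonhole principle, w.h.p.
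$$|U_1|\ge\delta^2|U|\Big(\frac{1-\beta}{1+\beta}\Big)^b\ge\delta^2|U|(1-\beta)^{2b}.$$
Condition on $T\cap B$ satisfying this bound.

Now expose $T\setminus B$. For $v\in U_1$, let $E_v=\{v\}\cup(N(v)\setminus B)$ and $J_v=\mathbf 1\{T\cap E_v=\emptyset\}$. Put $Z=\sum_{v\in U_1}J_v$. By (12),
$$\mathbb EZ\ge\delta^2|U|(1-\alpha)^{a+2b+1}\ge\delta^2|U|(1-\alpha_0)e^{-(1+\varepsilon)\lambda}=nm^{-1+\varepsilon^2-o(1)}.$$
For all $v,w\in U_1$, including $v=w$,
$$\operatorname{Cov}(J_v,J_w)=(1-\beta)^{|E_v\cup E_w|}\big(1-(1-\beta)^{|E_v\cap E_w|}\big)\le\beta\,|E_v\cap E_w|\,\mathbb EJ_v .$$
Each point of $E_v$ lies outside $B$, and so belongs to at most $np\log m+1$ of the sets $E_w$. Therefore
$$\operatorname{Var}Z\le\beta(a+1)(np\log m+1)\,\mathbb EZ=O\Big(\frac nm\log^3m\Big)\mathbb EZ=o\big((\mathbb EZ)^2\big).$$

Thus $Z\ge nm^{-1+\varepsilon^2/2}\to\infty$ w.h.p. The vertices counted by $Z$ lie in $U\setminus T$ and all have the same trace. Lemma 9 applies. ∎

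**Lemma 12.** *If $\kappa=\Theta(\log m)$ and $\lambda\le(1-\varepsilon)\lambda^*$, then $P(G,m)\to0$.*

*Proof.* Again assume $\lambda=(1-\varepsilon)\lambda^*$. Here $m=n^{o(1)}$ and $mp\sim\lambda=\Theta(\log m)$. Let $U$ be the set of vertices of degree at most $D=\lfloor(1+\varepsilon)np\rfloor$, so that $|U|\ge\varepsilon n/2$. Let $k=\lfloor(1-\varepsilon^2)\kappa\rfloor$.

We have $\beta D\sim(1-\varepsilon^2)\lambda^*$, $k^2=o(D)$ and $\beta^2D=o(1)$. Stirling's formula and the homogeneity of $I$ give
$$\Pr(\mathrm{Bin}(D,\beta)=k)\sim e^{-\beta D}\frac{(\beta D)^k}{k!}=e^{-I(\beta D,k)-O(\log k)}=m^{-1+\varepsilon^2+o(1)}.$$

Apply Lemma 10 with $F_v=N(v)$ and $\delta=1/\log m$. W.h.p. $|T|\le m$, and there is $U'\subseteq U$ with
$$|U'|\ge nm^{-1+\varepsilon^2-o(1)}=n^{1-o(1)}$$
whose vertices have at most $m^{k+O(1)}=n^{1-\varepsilon^2+o(1)}$ distinct traces. Each trace accounts for at most $L$ vertices of $U'\setminus T$ that are not $L$-crowded. So all but $o(|U'|)$ vertices of $U'$ are $L$-crowded, and Lemma 9 applies. ∎

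The last lemma is a counting form of the compression argument of [2]. It holds for any base graph and gives vanishing success probability. Put $\bar h(x)=h(\min\{x,1/2\})$. This function is nondecreasing, concave and subadditive on $[0,\infty)$, and
$$m\,\bar h(x/m)\le x\log(em)\qquad(x\ge1).\tag{13}$$

**Lemma 13.** *If $\kappa\to\infty$ and $\frac m2h(p)\le(1-\varepsilon)\log n$, then $P(G,m)\to0$.*

*Proof.* We have $\mathbb Ee_H\le p\binom m2$. The events that two disjoint edges lie in $\mathcal S$ are negatively correlated. Hence
$$\operatorname{Var}e_H\le\mathbb Ee_H+\alpha^3\sum_v\deg(v)^2\le2m^3p .$$
Let $p'=(1+\varepsilon)p+\sqrt\kappa/m$. Since $(p'-p)^2\ge4\varepsilon p\sqrt\kappa/m$, Chebyshev's inequality gives $e_H\le p'\binom m2$ w.h.p.

By subadditivity and (13), the number of graphs on $[m]$ with at most $p'\binom m2$ edges is at most
$$\exp\Big(\binom m2\bar h(p')\Big)\le\exp\Big((1+\varepsilon)\frac{m^2}2h(p)+m\sqrt\kappa\log(em)\Big)\le n^{(1-\varepsilon^2+o(1))m}.$$
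On the other hand, $\binom nm\ge n^{(1-1/\kappa)m}$. So these graphs contribute $o\big(\binom nm\big)$ classes to $\mu_m(G)$. Only $o\big(\binom nm\big)$ sets induce more edges, and Proposition 1 gives the result. ∎

*Proof of Theorem 3.* By passing to subsequences, assume that the same condition in (5) holds for all $n$. Assume also that $\kappa$ is bounded or tends to infinity, and that $\kappa/\log m\to c\in[0,\infty]$.

Suppose the first condition holds. If $\kappa\to\infty$, use Lemma 13. Otherwise $mh(p)=O(\log m)$. For $x=\min\{mp,\sqrt m\}$ we have $mh(p)\ge x\log(m/x)\ge\frac x2\log m$. Thus $mp=O(1)$, and Lemma 11 applies.

Suppose the second condition holds. If $c=0$, use (3) and Lemma 11. If $0<c<\infty$, use Lemma 12. If $c=\infty$, then (3) gives $mp\le\lambda\le\kappa$ for large $n$. By (13), $\frac m2h(p)\le(\frac12+o(1))\log n$, and Lemma 13 applies. ∎

### C. Justification for Tight Thresholds

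*Proof of Theorem 4.* The assumption on $m$ keeps $p_1$ bounded away from $1/2$, and $p_2\le\lambda^*/m=o(1)$. The ratio $xh'(x)/h(x)$ is bounded below by a positive constant on any interval $(0,x_0]$ with $x_0<1/2$. So for small $\varepsilon$, the density $(1+\varepsilon)p^*$ satisfies (4) and $(1-\varepsilon)p^*$ satisfies (5), each with some positive constant in place of $\varepsilon$. Theorems 2 and 3 give the first assertion, and larger $\varepsilon$ follow by monotonicity.

In the first two rows of the table, $mp_1=O(\kappa)=o(\log m)$ and $\lambda^*\sim\log m$. In the third row, $mp_1\sim2\kappa$ and $mp_2\sim\lambda^*\sim y\log m$. Since $I(2\kappa,\kappa)=(1-\log2)\kappa$, we have $\lambda^*>2\kappa$ exactly when $(1-\log2)\log n<\log^2m$, and likewise $y>2c$. In the last row, $mp_2\le\lambda^*\le2\kappa$, while (13) gives $mp_1\ge(2-o(1))\kappa$. ∎

*Proof of Corollary 6.* By Proposition 1,
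$$2^{-n}\mu(G)=\sum_m2^{-n}\binom nmP(G,m).$$
Sizes with $|m-n/2|\le n^{2/3}$ carry weight $1-o(1)$. For these, $\lambda\sim np\log2$ and $\lambda^*\sim\log n$. Theorem 3 holds for every sequence of such sizes, and hence uniformly over them. This gives the first claim.

For the second, use the construction of Case (iii) with $D\sim(1+\varepsilon)\log_2n$. Compute $r$ and the pilot probability from $\lfloor n/2\rfloor$. For each size above, this changes $r$ and $s$ only by factors $1+o(1)$, so the same random graph has average error $o(1)$ uniformly over these sizes. Thus $\mu(G)=(1-o(1))2^n$ w.h.p. The header has $o(n\log n)$ edges w.h.p., so $e_G\sim nD/2$. ∎

## V. Conclusion and Future Research Direction

For $m\to\infty$ and $m/n$ bounded away from one, we determined to first order the least edge density at which some base graph allows exact subgraph alignment. When $m=o(n)$, design does not move the Erdős–Rényi threshold, but it allows that threshold to be reached in time polynomial in $m$. When $m$ is linear in $n$, design lowers the threshold by a constant factor.

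Several questions remain. Our estimators rely on the planted header, so they do not give an efficient algorithm for $\mathrm{ER}(n,p)$ itself, which [2] asks for. We have not treated $m/n\to1$ or second-order terms. It would also be interesting to find deterministic constructions, and to remove the dependence of the exponent $C$ on $\varepsilon$, which arises only in Case (ii).

## Appendix A: Proof of Lemma 8

By (6), $d\to\infty$ and $k/d\le\frac1{2(1+\varepsilon)}+o(1)$. Hence $I(d,k)\ge d\,\phi(1/2)\ge d/7$. We claim that also
$$I(d,k)\ge(1+\varepsilon/2)\log m .$$
This is immediate if $d\ge14\log m$. Otherwise $\log q\sim\log m$. Since $\kappa\le\lambda^*\le d$, we then have $k=\kappa+o(d)$, and
$$I(d,k)=d\,\phi(\kappa/d)+o(d)\ge d\,\phi(\kappa/\lambda^*)+o(d)\ge(1+\varepsilon-o(1))\log m .$$

By homogeneity and uniform continuity, $I((1-\delta)d,k+\delta d)\ge I(d,k)-\tau(\delta)d$, where $\tau(\delta)\to0$ as $\delta\to0$. The right side is at least $(1-7\tau(\delta))I(d,k)$. So a small constant $\delta$ satisfies
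$$k'\le(\tfrac12-\delta)d,\qquad I((1-\delta)d,k')\ge(1+\delta)\log m .$$
Part (a) now follows from (1).

For (b), let $|W|=\ell\ge1$. If $\ell\le\delta m/2$, then $W$ meets at least $(1-\delta)m\ell$ pairs. By (1), it meets fewer than $k'\ell$ edges with probability at most $m^{-(1+\delta)\ell}$. The sum over all such sets is $o(1)$.

If $\ell>\delta m/2$, then $W$ meets at least $\ell(m'-1)/2\ge(1-\delta)m\ell/2$ pairs. The failure probability is at most
$$\exp\Big(-d\ell\,I\big(\tfrac{1-\delta}2,\tfrac12-\delta\big)\Big)=e^{-\Omega(dm)}=o(2^{-m}).$$
A union bound completes the proof. ∎

## Appendix B: Comparison with Erdős–Rényi Base Graphs

*Proof of Proposition 5.* The second assertion follows from the isolated-vertex argument of [3], [4]. If $m=\Theta(n)$ and $mp\le(1-\varepsilon)\log n$, then w.h.p. $H$ has an isolated vertex. The number of outside vertices with no neighbor in $\mathcal S$ is binomial with mean $(n-m)(1-p)^m\to\infty$. Each of them can replace the isolated vertex, so $X_H\to\infty$ in probability.

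For the first assertion, pass to a subsequence on which $p$ converges. If the limit is positive, apply the achievability theorem of [3] quoted in Section I, which gives exact permutation recovery. So let $p\to0$. Then (6) holds with $q=1/p$ and a smaller $\varepsilon$. W.h.p. $H$ has the property in Lemma 8(b). Since $d\ge\log m$, w.h.p. it also has maximum degree at most $4d$.

On these events, let $\sigma:\mathcal S\to[n]$ be an embedding of $H$ other than the identity. Let $W_1$ be the set of vertices that $\sigma$ sends outside $\mathcal S$, and $W_2$ the set of other moved vertices. Write $\ell_i=|W_i|$.

*Case $\ell_2\le8\ell_1/\delta$.* Here $\ell_1\ge1$, and for each $\ell_1$ there are at most $n^{\ell_1}m^{O(\ell_1)}$ such injections. At least $k'\ell_1$ edges of $H$ are sent to distinct pairs not contained in $\mathcal S$. Given $H$, all these pairs are edges with probability at most $p^{k'\ell_1}\le(nq^{\delta d})^{-\ell_1}$. By (8), the union bound is $o(1)$.

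*Case $\ell_2>8\ell_1/\delta$.* At least $\delta d\ell_2-4d\ell_1\ge\delta d\ell_2/2$ edges of $H$ meet $W_2$ and avoid $W_1$. The map $\sigma$ sends them injectively to edges of $H$ and fixes at most $\ell_2/2$ of them. From the rest, choose edges greedily, discarding $e$, $\sigma(e)$ and $\sigma^{-1}(e)$ whenever $e$ is chosen. This yields $j=\lceil\delta d\ell_2/7\rceil$ edges which, with their images, form $2j$ distinct edges of $H$.

For fixed $W_1$, $W_2$ and $\sigma|_{W_2}$, such edges exist with probability at most
$$\binom{m\ell_2}jp^{2j}\le(7ep/\delta)^j\le q^{-\delta d\ell_2/14}.$$
There are $m^{O(\ell_2)}$ choices of these data. By (8), the union bound is again $o(1)$.

Hence w.h.p. the embedding is unique, and exhaustive search recovers $(\mathcal S,\pi)$. ∎
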